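\documentclass[11pt]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\mathsf T}}

\title[A Contracting Norm for Barzilai--Borwein Dynamics]{A Contracting Norm and a Short Proof of R-Linear Convergence for Quadratic Barzilai--Borwein Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that the Barzilai--Borwein (BB) method converges $R$-linearly on strongly convex quadratics. Let the Hessian $H$ have spectrum in $[a,b]$, and put $\kappa=b/a$. Two applications of Bernoulli's inequality show that, along the BB1 gradients,
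\[
  L_k:=a^m\bigl(\lVert H^{-m}g_k\rVert+\delta\lVert H^{-m}g_{k-1}\rVert\bigr),
  \qquad \delta:=\sqrt{\kappa/m},
\]
satisfies $L_{k+1}\le(1-\kappa^{-1}+\delta)L_k$. Any integer $m>\kappa^3$ therefore proves the theorem, with no induction over eigenvalues and no compactness argument. BB2 and all fixed positive weighted rules follow by a change of variables. We also prove the endpoint Lyapunov law of Yang and Yuan. Combining their exponents with the analogous estimate for $H^m$ gives every convergence factor above the sharp threshold $(b-a)/(b+a)$, with explicit constants independent of the dimension.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a symmetric positive definite matrix, and let $x_*=H^{-1}h$ be the solution of
\begin{equation}\label{eq:problem}
  \min_{x\in\R^d}f(x):=\frac12x\tr Hx-h\tr x.
\end{equation}
The Barzilai--Borwein method \cite{BB} solves \eqref{eq:problem} by gradient steps whose lengths are computed from the previous gradient. Both $f(x_k)$ and the norm of $g_k:=\nabla f(x_k)$ may increase along the way.

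Yang and Yuan \cite{YYLyap} found a quantity that always decreases. If $a<b$ are the extreme eigenvalues present in the initial gradient and $P_a,P_b$ are their spectral projectors, then
\begin{equation}\label{eq:fbar}
  \overline f(x):=\norm{P_a\nabla f(x)}^{\frac{2b}{a+b}}\norm{P_b\nabla f(x)}^{\frac{2a}{a+b}}
\end{equation}
obeys an exact dissipation law \cite[Theorem~3.2]{YYLyap}. From that law they deduce the convergence theorem
\begin{equation}\label{eq:goal}
  \norm{g_k}\le C\rho^k\norm{g_0}\qquad(k\ge0),
\end{equation}
where $C<\infty$ and $\rho<1$ depend only on the active spectrum and the step rule \cite[Theorem~6.3 and Corollary~6.4]{YYLyap}. This deduction is the hard part of their paper. Since $\overline f$ vanishes on whole affine subspaces, it does not control the gradient, and the gap is closed by compactness and an induction over the faces of a product of simplices. This suggests a question:

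\begin{quote}
Is there a \emph{norm} on pairs of consecutive gradients that the BB iteration contracts at each step?
\end{quote}

There is such a norm. Write $\kappa:=b/a$, choose an integer $m>\kappa^3$, and put $\delta:=\sqrt{\kappa/m}$. For BB1, the function
\begin{equation}\label{eq:L-intro}
  \boxed{L_k:=a^m\bigl(\norm{H^{-m}g_k}+\delta\norm{H^{-m}g_{k-1}}\bigr)}
\end{equation}
satisfies
\begin{equation}\label{eq:law-intro}
  L_{k+1}\le\Bigl(1-\frac1\kappa+\delta\Bigr)L_k\qquad(k\ge1),
\end{equation}
and \eqref{eq:goal} follows at once. The reason for \eqref{eq:law-intro} is that a step of length $\alpha_k$ contracts the spectral components below $1/\alpha_k$, while the weight $H^{-m}$ makes those above $1/\alpha_k$ small compared with the weighted norm of $g_{k-1}$. Lemmas~\ref{lem:basic} and~\ref{lem:key} and Theorem~\ref{thm:rlinear} contain the whole proof. The assumption in \cite{YYLyap} that both endpoints survive the warm-up step is not needed for it.

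Earlier proofs work through the spectrum one piece at a time. Raydan \cite{Raydan} proved convergence by induction over the eigenvalues, and Dai and Liao \cite{DaiLiao} refined that induction to obtain $R$-linear convergence. Azmi and Kunisch \cite{AzmiKunisch} extended the result to Hilbert spaces. The closed-cone proof in \cite{YYCone} takes Raydan's theorem as input and adds a compactness argument. The simplest self-contained proof known to us is that of Li and Sun \cite{LiSun}, which gives the factor $1-1/\kappa$. It first bounds each component in a shrinking mode and a fluctuation mode. It then inducts over the eigenvalues, with a minimal-counterexample argument in $k$ at each stage, and the recursively defined constants can grow exponentially with the dimension. Here one inequality for the whole gradient replaces the modes, the induction, and the recursion for the constants.

The same inequality, with $H^m$ in place of $H^{-m}$, leads to a short proof that any $\rho>(b-a)/(b+a)$ is admissible in \eqref{eq:goal}. This sharp threshold is due to Yang and Yuan \cite{YYSharp}, whose proof uses invariant measures, ergodic decomposition, and Poincar\'e recurrence.

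Several ingredients are borrowed. The separation of low and high spectral components underlies \cite{Raydan,DaiLiao,LiSun}. Moments of the spectral distribution of the gradient are a classical tool for steepest descent and its relatives \cite{Akaike,Forsythe,PWZ}. Including past states in a Lyapunov function is standard for delay equations. The exponents in \eqref{eq:fbar}, their use through the AM--GM inequality, and the reduction of weighted rules to BB1 are taken from \cite{YYSharp,YYLyap}. The contribution of this article is the three-term inequality of Lemmas~\ref{lem:key} and~\ref{lem:mirror}, which we have not seen elsewhere.

Section~\ref{sec:dynamics} fixes the setting, and Section~\ref{sec:rlinear} proves \eqref{eq:goal}. Section~\ref{sec:sharp} proves the dissipation law for $\overline f$ and the sharp rate. Section~\ref{sec:variations} gives two further consequences of the method. No result from the papers above is assumed.

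\section{The quadratic BB recurrence}\label{sec:dynamics}

We use the indexing of \cite{YYLyap}. The iteration $x_{k+1}=x_k-\alpha_kg_k$ starts at $k=-1$, with $g_{-1}\ne0$ and an arbitrary warm-up step $\alpha_{-1}$. Thus
\begin{equation}\label{eq:update}
  g_{k+1}=(I-\alpha_kH)g_k\qquad(k\ge-1).
\end{equation}
Let $P_\lambda$ be the orthogonal projector onto the $\lambda$-eigenspace of $H$, and set
\[
  \Lambda:=\{\lambda:P_\lambda g_{-1}\ne0\},\qquad
  a:=\min\Lambda,\qquad b:=\max\Lambda,\qquad\kappa:=\frac ba.
\]
By \eqref{eq:update}, all gradients lie in the sum of the eigenspaces indexed by $\Lambda$. We restrict $H$ to that subspace, so that $aI\preceq H\preceq bI$.

A weight $\Psi:\Lambda\to(0,\infty)$ defines the delayed Rayleigh rule
\begin{equation}\label{eq:rule}
  \alpha_k=\frac{g_{k-1}\tr\Psi(H)g_{k-1}}{g_{k-1}\tr\Psi(H)Hg_{k-1}}\qquad(k\ge0).
\end{equation}
BB1 is the case $\Psi(\lambda)=1$, and BB2 is the case $\Psi(\lambda)=\lambda$. If $g_{k-1}=0$, we put $\alpha_k:=1/b$, so finite termination needs no separate treatment.

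\begin{lemma}\label{lem:basic}
For every $k\ge0$, one has $1/b\le\alpha_k\le1/a$ and $\norm{g_{k+1}}\le(\kappa-1)\norm{g_k}$.
\end{lemma}

\begin{proof}
If $g_{k-1}\ne0$, then $1/\alpha_k$ is the mean of the numbers $\lambda\in\Lambda$ with weights proportional to $\Psi(\lambda)\norm{P_\lambda g_{k-1}}^2$. Hence $1/\alpha_k\in[a,b]$, and $|1-\alpha_k\lambda|\le\alpha_k(b-a)\le\kappa-1$ for $\lambda\in[a,b]$.
\end{proof}

\section{A contracting norm and R-linear convergence}\label{sec:rlinear}

For an integer $m\ge1$, define $\norm{v}_a:=a^m\norm{H^{-m}v}$. Then
\begin{equation}\label{eq:equiv}
  \kappa^{-m}\norm v\le\norm v_a\le\norm v.
\end{equation}
We use Bernoulli's inequality, which says that the convex function $t^n$ lies above its tangent at $t=1$:
\begin{equation}\label{eq:bernoulli}
  t^n\ge1+n(t-1)\qquad(t>0,\ n\in\mathbb Z).
\end{equation}

\begin{lemma}\label{lem:key}
For BB1 and every $k\ge1$,
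\begin{equation}\label{eq:key}
  \norm{g_{k+1}}_a\le(1-a\alpha_k)\norm{g_k}_a+\frac\kappa m\norm{g_{k-1}}_a.
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be an eigenvalue of $T:=\alpha_kH$. If $t\le1$, then $|1-t|\le1-a\alpha_k$. If $t>1$, then $|1-t|\le t^m/m$ by \eqref{eq:bernoulli}. Since $1-a\alpha_k\ge0$, in both cases
\begin{equation}\label{eq:scalar}
  t^{-m}|1-t|\le(1-a\alpha_k)t^{-m}+\frac1m.
\end{equation}
Apply this to each coordinate of $g_{k+1}=(I-T)g_k$ in an orthonormal eigenbasis. The triangle inequality gives
\begin{equation}\label{eq:split}
  \norm{T^{-m}g_{k+1}}\le(1-a\alpha_k)\norm{T^{-m}g_k}+\frac1m\norm{g_k}.
\end{equation}
The BB1 rule says that $g_{k-1}\tr(T-I)g_{k-1}=0$. Hence \eqref{eq:bernoulli} with $n=-2m$ yields
\begin{equation}\label{eq:moment}
  \norm{T^{-m}g_{k-1}}^2\ge g_{k-1}\tr\bigl(I-2m(T-I)\bigr)g_{k-1}=\norm{g_{k-1}}^2.
\end{equation}
By Lemma~\ref{lem:basic}, it follows that $\norm{g_k}\le\kappa\norm{g_{k-1}}\le\kappa\norm{T^{-m}g_{k-1}}$. Insert this in \eqref{eq:split} and multiply by $(a\alpha_k)^m$.
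\end{proof}

As in \eqref{eq:L-intro}, put
\[
  \delta:=\sqrt{\kappa/m},\qquad L_k:=\norm{g_k}_a+\delta\norm{g_{k-1}}_a.
\]
Adding $\delta\norm{g_k}_a$ to both sides of \eqref{eq:key} gives, for every $m\ge1$ and $k\ge1$,
\begin{equation}\label{eq:L-law}
  L_{k+1}\le(1-a\alpha_k+\delta)\norm{g_k}_a+\delta^2\norm{g_{k-1}}_a
  \le(1-a\alpha_k+\delta)L_k.
\end{equation}

\begin{theorem}\label{thm:rlinear}
Let $m>\kappa^3$ be an integer, so that $\rho:=1-\kappa^{-1}+\delta\in(0,1)$. Every BB1 sequence satisfies
\begin{equation}\label{eq:rlinear}
  \norm{g_k}\le\kappa^{m+1}\rho^{k-1}\norm{g_0}\qquad(k\ge0).
\end{equation}
In particular, $\norm{x_k-x_*}=O(\rho^k)$ and $f(x_k)-f(x_*)=O(\rho^{2k})$.
\end{theorem}

\begin{proof}
The case $k=0$ is trivial. Since $a\alpha_k\ge1/\kappa$, \eqref{eq:L-law} gives $L_{k+1}\le\rho L_k$ for $k\ge1$. By \eqref{eq:equiv}, Lemma~\ref{lem:basic}, and $\delta\le1$,
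\begin{equation}\label{eq:ends}
  \norm{g_k}\le\kappa^mL_k,\qquad
  L_1\le\norm{g_1}+\norm{g_0}\le\kappa\norm{g_0}.
\end{equation}
This proves \eqref{eq:rlinear}. For the last assertion, use $\norm{x_k-x_*}\le\norm{g_k}/a$ and $f(x_k)-f(x_*)\le\norm{g_k}^2/(2a)$.
\end{proof}

\begin{corollary}\label{cor:weighted}
Theorem~\ref{thm:rlinear} holds for every rule \eqref{eq:rule}, including BB2, once the right-hand side of \eqref{eq:rlinear} is multiplied by $\omega(\Psi):=(\max\Psi/\min\Psi)^{1/2}$.
\end{corollary}

\begin{proof}
The matrix $S:=\Psi(H)^{1/2}$ commutes with $H$, so the vectors $Sg_k$ satisfy \eqref{eq:update}, and \eqref{eq:rule} is their BB1 step. Apply \eqref{eq:rlinear} to them and use $\norm S\norm{S^{-1}}=\omega(\Psi)$.
\end{proof}

This completes the proof of \eqref{eq:goal}, with $C=\omega(\Psi)\kappa^{m+1}/\rho$.

\section{The endpoint law and the sharp factor}\label{sec:sharp}

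From now on, assume $a<b$; otherwise $g_1=0$. Set
\[
  p:=\frac b{a+b},\qquad q:=\frac a{a+b},\qquad c:=\frac{b-a}{b+a}.
\]
Since $pa=qb$, the mean $p(1-a\alpha)+q(b\alpha-1)$ equals $c$ for every $\alpha$. The weighted AM--GM inequality therefore gives
\begin{equation}\label{eq:amgm}
  (1-a\alpha+s)^p(b\alpha-1+s)^q\le c+s
  \qquad(1/b\le\alpha\le1/a,\ s\ge0),
\end{equation}
with equality exactly when $\alpha=2/(a+b)$. Taking $s=0$ shows that
\[
  D(u):=\log\frac{c}{(1-a/u)^p(b/u-1)^q}\ge0\qquad(a<u<b).
\]
This is the defect $D_{a,b}$ of \cite{YYLyap}, and the dissipation law follows as it does there.

\begin{theorem}[{\cite[Theorem~3.2]{YYLyap}}]\label{thm:law}
Suppose that $P_ag_0\ne0$ and $P_bg_0\ne0$. For every rule \eqref{eq:rule} and every $k\ge0$, one has $a<1/\alpha_k<b$ and
\[
  0<\overline f(x_{k+1})
  =(1-a\alpha_k)^{2p}(b\alpha_k-1)^{2q}\,\overline f(x_k)
  =c^2e^{-2D(1/\alpha_k)}\,\overline f(x_k)
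  \le c^2\,\overline f(x_k).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:update} and Lemma~\ref{lem:basic},
\[
  \norm{P_ag_{k+1}}=(1-a\alpha_k)\norm{P_ag_k},\qquad
  \norm{P_bg_{k+1}}=(b\alpha_k-1)\norm{P_bg_k}.
\]
Suppose both endpoint components of $g_{k-1}$ and of $g_k$ are nonzero, as they are for $k=0$. Then the mean $1/\alpha_k$ gives positive weight to $a$ and $b$, so it lies in $(a,b)$, and both endpoint components of $g_{k+1}$ are nonzero. Hence these properties hold for all $k\ge0$. Now substitute the two identities into \eqref{eq:fbar}.
\end{proof}

The case $s=\delta$ of \eqref{eq:amgm} gives a version of this law that controls the whole gradient. For the upper endpoint, define
\[
  \norm v_b:=b^{-m}\norm{H^mv},\qquad U_k:=\norm{g_k}_b+\delta\norm{g_{k-1}}_b.
\]
The norm $\norm{\cdot}_b$ also satisfies \eqref{eq:equiv}.

\begin{lemma}\label{lem:mirror}
For BB1 and every $k\ge1$,
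\[
  \norm{g_{k+1}}_b\le(b\alpha_k-1)\norm{g_k}_b+\frac\kappa m\norm{g_{k-1}}_b.
\]
\end{lemma}

\begin{proof}
Let $t$ be an eigenvalue of $T=\alpha_kH$. If $t\ge1$, then $|1-t|\le b\alpha_k-1$. If $t<1$, then $|1-t|\le t^{-m}/m$ by \eqref{eq:bernoulli} with $n=-m$. Thus $t^m|1-t|\le(b\alpha_k-1)t^m+1/m$, and
\begin{equation}\label{eq:split-b}
  \norm{T^mg_{k+1}}\le(b\alpha_k-1)\norm{T^mg_k}+\frac1m\norm{g_k}.
\end{equation}
Inequality \eqref{eq:moment} remains true when $m$ is replaced by $-m$, so $\norm{g_k}\le\kappa\norm{T^mg_{k-1}}$. Insert this in \eqref{eq:split-b} and divide by $(b\alpha_k)^m$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $c<\gamma<1$, and let $m\ge\kappa/(\gamma-c)^2$ be an integer. For every rule \eqref{eq:rule},
\[
  \norm{g_k}\le\omega(\Psi)\,\kappa^{m+1}\gamma^{k-1}\norm{g_0}\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
As in Corollary~\ref{cor:weighted}, it suffices to treat BB1, and we may take $k\ge1$. The computation \eqref{eq:L-law}, applied to Lemma~\ref{lem:mirror}, gives $U_{k+1}\le(b\alpha_k-1+\delta)U_k$. By \eqref{eq:L-law} and \eqref{eq:amgm}, the function $W_k:=L_k^pU_k^q$ satisfies
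\[
  W_{k+1}\le(c+\delta)W_k\le\gamma W_k.
\]
Since $\delta<1$, the bounds \eqref{eq:ends} hold for both $L$ and $U$. Hence $\norm{g_k}\le\kappa^mW_k$ and $W_1\le\kappa\norm{g_0}$, and the result follows.
\end{proof}

For fixed $k$ and $m\to\infty$, one has $L_k\to\norm{P_ag_k}$ and $U_k\to\norm{P_bg_k}$, so $W_k^2\to\overline f(x_k)$. Thus $\overline f$ is the limit of Lyapunov functions that each control $\norm{g_k}$.

\begin{remark}
The threshold $c$ cannot be lowered, by a known example \cite[Proposition~2]{LiSun}. Take $H=\operatorname{diag}(a,b)$, $g_{-1}=(1,1)\tr$, and $\alpha_{-1}=2/(a+b)$. A step of this length multiplies the two coordinates by $c$ and $-c$. Hence every BB1 step equals $2/(a+b)$, and $\norm{g_k}=c^k\norm{g_0}$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:rlinear} and~\ref{thm:sharp} hold for a self-adjoint operator with $aI\preceq H\preceq bI$ on a Hilbert space, with $\Psi$ a Borel weight bounded above and away from zero. By the spectral theorem, $H$ is a multiplication operator on an $L^2$ space. The coordinatewise inequalities above become pointwise inequalities there, and the proofs are otherwise unchanged.
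\end{remark}

\section{An iteration bound and variable step rules}\label{sec:variations}

Splitting the spectrum of $T$ at $t=1$ is convenient, but it requires a large $m$. Splitting at $t=3/2$ allows $m=O(\log\kappa)$.

\begin{proposition}\label{prop:complexity}
Let $\kappa\ge2$ and $m:=\lceil\log_{3/2}(4\kappa^4)\rceil$. For every rule \eqref{eq:rule},
\[
  \norm{g_k}\le\omega(\Psi)\,\kappa^{m+1}\Bigl(1-\frac1{2\kappa}\Bigr)^{k-1}\norm{g_0}
  \qquad(k\ge0).
\]
Hence, for $0<\varepsilon<1$, BB1 and BB2 reach $\norm{g_k}\le\varepsilon\norm{g_0}$ within $O(\kappa\log^2\kappa+\kappa\log(1/\varepsilon))$ steps, with an absolute implied constant.
\end{proposition}

\begin{proof}
Again it suffices to treat BB1. The eigenvalues $t$ of $\alpha_kH$ lie in $[1/\kappa,\kappa]$, and $|1-t|\le1-1/\kappa$ whenever $t\le3/2$. We may therefore replace \eqref{eq:scalar} by
\[
  t^{-m}|1-t|\le(1-1/\kappa)\,t^{-m}+\kappa(2/3)^m.
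\]
Put $\eta:=1/(2\kappa)$, so that $\kappa^2(2/3)^m\le\eta^2$. The proof of Lemma~\ref{lem:key} now gives
\[
  \norm{g_{k+1}}_a\le(1-2\eta)\norm{g_k}_a+\eta^2\norm{g_{k-1}}_a\qquad(k\ge1).
\]
Thus $\norm{g_k}_a+\eta\norm{g_{k-1}}_a$ contracts by the factor $1-\eta$, and it satisfies \eqref{eq:ends}. This proves the estimate. The iteration count follows by taking logarithms, since $\omega(\Psi)\le\sqrt\kappa$ for both BB rules.
\end{proof}

The argument also allows the weight and the delay to change at each step. This covers arbitrary switching between BB1 and BB2, as well as the gradient methods with retards of \cite{FMMR}. The factor $1-1/\kappa$ is known for a broad class of such rules \cite{LiHuang}, while \cite{YYSharp} obtains the threshold $c$ for each fixed rule \eqref{eq:rule}.

\begin{proposition}\label{prop:retards}
Fix an integer $\ell\ge1$ and a number $\Omega\ge1$, and let $\alpha_0,\dots,\alpha_{\ell-1}\in[1/b,1/a]$. For each $k\ge\ell$, let $\alpha_k$ be given by \eqref{eq:rule} with $g_{k-1}$ replaced by some $g_j$, $k-\ell\le j\le k$, and with a weight $\Psi_k$ satisfying $\omega(\Psi_k)\le\Omega$. If $c<\gamma<1$ and $m\ge\Omega\kappa^\ell(\gamma-c)^{-\ell-1}$ is an integer, then
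\[
  \norm{g_k}\le\kappa^{m+\ell}\gamma^{k-\ell}\norm{g_0}\qquad(k\ge\ell).
\]
\end{proposition}

\begin{proof}
Every $\alpha_k$ with $k\ge0$ lies in $[1/b,1/a]$, so Lemma~\ref{lem:basic}, \eqref{eq:split}, and \eqref{eq:split-b} remain valid. Let $k\ge\ell$ and $T=\alpha_kH$. The computation \eqref{eq:moment}, applied to $\Psi_k(H)^{1/2}g_j$ with either sign of $m$, gives $\norm{g_j}\le\Omega\norm{T^{\pm m}g_j}$. Also $\norm{g_k}\le\kappa^\ell\norm{g_j}$. With $\eta:=\gamma-c<1$, we obtain
\[
  \norm{g_{k+1}}_\lambda\le|1-\lambda\alpha_k|\,\norm{g_k}_\lambda+\eta^{\ell+1}\norm{g_j}_\lambda
  \qquad(\lambda\in\{a,b\}).
\]
Put $N_{\lambda,k}:=\max_{0\le i\le\ell}\eta^i\norm{g_{k-i}}_\lambda$. In the maximum defining $N_{\lambda,k+1}$, the term $i=0$ is at most $(|1-\lambda\alpha_k|+\eta)N_{\lambda,k}$ by the last display, and every other term is at most $\eta N_{\lambda,k}$. By \eqref{eq:amgm}, the product $N_{a,k}^pN_{b,k}^q$ therefore contracts by the factor $\gamma$. It is at least $\kappa^{-m}\norm{g_k}$, and at $k=\ell$ it is at most $\kappa^\ell\norm{g_0}$.
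\end{proof}

\section{Conclusion and limitations}

On a strongly convex quadratic, BB1 contracts the norm \eqref{eq:L-intro} of the pair $(g_k,g_{k-1})$ at every step $k\ge1$. This proves $R$-linear convergence from Bernoulli's inequality and the triangle inequality. A geometric mean of two such norms gives every factor above $(b-a)/(b+a)$, and its square tends to the endpoint function of Yang and Yuan as $m\to\infty$.

The prefactors are explicit but large, and we do not claim that they are optimal. The one in Theorem~\ref{thm:sharp} diverges as $\gamma\downarrow c$, so the theorem gives no bound of the form $Cc^k$. Unlike $\overline f$, our Lyapunov functions depend on two iterates and satisfy an inequality rather than an identity. Finally, all the estimates are worst-case bounds for a fixed Hessian. They do not address nonquadratic objectives or explain why BB is usually faster than steepest descent in practice.

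\end{document}
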